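# Causal and Mediation Analysis in Case-Control Studies with Unknown Product-Form Participation: Five Risk Factors Leave at Most Two Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Population effects can be recovered from a case-control study with unknown prevalence when the cases, the controls and some external covariate data all represent the source population. We study the problem when none of the three samples does. Each is distorted by its own unknown product of positive continuous functions of single variables, or blocks of variables. The exposure and the mediator may be among these, and no variable need be free of distortion. For a continuous risk function with values in $(0,1)$ on a compact product support, we show that at most two risk functions fit the data whenever five blocks affect the risk at every level of the others. If the population marginals of the blocks are known, at most two populations fit. Under the usual causal assumptions, the prevalence and the total, direct and indirect effects then have at most two joint values. Both numbers are sharp: four blocks can leave three candidates, and main-effects logistic models with at least three risk factors leave exactly two. For scalar or categorical blocks, we construct a root-$n$ asymptotically normal weighting estimator that uses no risk model. It requires smooth participation factors, density bounds, a local rank condition and a prevalence bound that excludes any other candidate. For rare outcomes, the number of controls must be at least of the order of the inverse squared maximal risk.

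## 1 Introduction

A case-control study fixes the number of cases by design, so marginal risks and their causal decompositions appear to require the outcome prevalence. Islam and Latif (2026) showed that covariate information can take its place. The source population is a mixture of the case and control distributions, and external covariate means or a reference sample determine the mixing weight. Their argument needs cases and controls that are representative within outcome strata, and external data that describe the same population. They name both requirements as limitations and leave differential participation unaddressed. These requirements are often doubtful. Cases and controls are recruited through different channels, willingness to take part varies with the exposure, and the available survey may come from another place or period.

Existing corrections rely on some part of the data being undistorted. Geneletti et al. (2009) use a variable that separates the exposure from selection. Chatterjee and Carroll (2005) and Evans and Didelez (2015) exploit independence in the population when the covariate distribution given the selection variable is observed correctly. The additively nonignorable model of Hirano et al. (2001) lets all variables affect response, but it needs their population margins, which here would include the prevalence.

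The closest results come from transfer learning, where the distribution of each class is tilted separately. Maity et al. (2023) identify finite-dimensional tilts from regions in which the outcome is certain. They also show by example that labels can otherwise be switched. Cheng et al. (2025) instead require a predictor that is excluded from the tilt, and the sparse joint shift models of Chen et al. (2022) and Tasche (2023) also leave some features unshifted. These results do not determine how much ambiguity remains when every variable affects participation and every risk lies strictly between zero and one.

This article answers that question for distortions of product form, the form that underlies raking. Such distortions can change every marginal distribution and every main-effect odds ratio. They preserve the interactions within each sample, and we show that those interactions almost determine the absolute risk. With five risk factors, at most two risk functions are compatible with the three samples. The bound holds without exceptional cases, for discrete or continuous variables, and with no parametric model. It fails with four risk factors. We then determine the ambiguity exactly for standard regression models and show that, under regularity conditions, population means can be estimated at the parametric rate.

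The main proof turns three candidate risk functions into a six-term identity among product functions. This determinant device is borrowed from the theory of unit equations (Evertse et al., 1988). We analyse the identity with a special case of the splitting theorem of Lovitz and Petrov (2021). To our knowledge, the resulting bound and its sharp threshold are new.

Section 2 gives the setting and the identification results, Section 3 develops the estimator, and Section 4 discusses limitations. All proofs are in the Supplementary Materials.

## 2 Setting, Estimands and Identification

### 2.1 Differential participation and design weights

An individual has covariates $X$ and a binary exposure $A$, mediator $M$ and outcome $Y$. The source population has distribution $P$ and prevalence $\pi=P(Y=1)$. We divide $(X,A,M)$ into blocks $Z=(Z_1,\dots,Z_k)$ that may influence participation and a possibly empty remainder $V$. Block $Z_j$ takes values in a compact metric space $\mathcal Z_j$, for example a finite set, an interval or a cube. Write $\mathcal Z=\prod_j\mathcal Z_j$ and
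$$R(z)=P(Y=1\mid Z=z).$$
Throughout, a *population* is a distribution for which $P_Z$ has support $\mathcal Z$ and $R$ is continuous with values in $(0,1)$.

A *product function* has the form $\prod_j s_j(z_j)$ with every $s_j$ continuous and strictly positive. These functions form a multiplicative group $\mathcal G$.

*Assumption A1 (product-form participation).* For $y=0,1$, the distribution $F_y$ of $(Z,V)$ among participants with $Y=y$ satisfies $dF_y\propto s_y(z)\,dP(z,v\mid Y=y)$ for an unknown $s_y\in\mathcal G$.

*Assumption A2 (distorted reference).* A reference sample of $Z$, without outcomes, has distribution $dF_*\propto s_*(z)\,dP_Z$ for an unknown $s_*\in\mathcal G$.

*Assumption A3 (known marginals).* The population distribution $P_j$ of each block $Z_j$ is known.

The functions $s_1,s_0,s_*$ are unrelated to each other, and dependence on the variables within a block is unrestricted. Representative sampling is the case in which all three are constant. Assumption A3 is not needed for statements about $R$.

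If the blocks are independent in the population, the product of the block marginals of $F_0$ satisfies A2. The results for $R$ then need no external data. An example would be several independent genetic risk scores together with one block, independent of them, that contains the exposure and its confounders.

Under A1 and A2 there are design weights $\omega_1,\omega_0,\omega_*\in\mathcal G$ such that $\omega_yF_y=P(\,\cdot\,,Y=y)$ for $y=0,1$ and $\omega_*F_*=P_Z$. As measures on $\mathcal Z$, they satisfy
$$\omega_1F_1+\omega_0F_0=\omega_*F_*,\qquad (\omega_*F_*)_j=P_j\quad(j=1,\dots,k),\tag{1}$$
where the subscript $j$ denotes a marginal. The mixture identity of Islam and Latif (2026) is the case $(\omega_1,\omega_0,\omega_*)=(\pi,1-\pi,1)$. Its single unknown has become $3k$ unknown functions.

Call a population *compatible* if it generates the same $F_1,F_0,F_*$ under the assumptions in force. Identification reduces to the equation
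$$d_1R+d_0(1-R)=1\quad\text{on }\mathcal Z,\qquad d_1,d_0\in\mathcal G.\tag{2}$$
We call $(1,1)$ its trivial solution and define $\mathcal I(R)=\{d_1R:(d_1,d_0)\text{ solves (2)}\}$.

**Lemma 1.** *Under A1 and A2, the set of risk functions of compatible populations is $\mathcal I(R)$. Under A1 to A3, the compatible populations are exactly those obtained from $P$ by replacing $R$ with a member of $\mathcal I(R)$, while keeping $P_Z$ and the distribution of $V$ given $(Z,Y)$.*

Some information on the dependence among the blocks is indispensable.

**Proposition 1.** *Suppose the blocks are finite, A1 and A3 hold, and there is no reference sample. Then every value in $(0,1)$ is the prevalence of a compatible population.*

Marginals can identify the prevalence under representative sampling, but under A1 they place no restriction on it.

### 2.2 Causal estimands

Let $\nu(a,a^*)=\mathrm E[Y\{a,M(a^*)\}]$. The total, pure direct and pure indirect effects are the ratios of $\nu(1,1)$, $\nu(1,0)$ and $\nu(0,1)$ to $\nu(0,0)$. The mediated interaction is the first ratio divided by the product of the other two.

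*Assumption C (causal identification).* Consistency holds, and $P(A=a,M=m\mid X)>0$ almost surely. For all $a,a^*,m$, the variables $Y(a,m)$ and $M(a^*)$ are each independent of $A$ given $X$ and are independent of each other given $X$. Also, $Y(a,m)$ is independent of $M$ given $(A,X)$.

Under Assumption C, the standard weighting formula (Islam and Latif, 2026, Theorem 2) gives
$$\nu(a,a^*)=\mathrm E(W_{a,a^*}Y),\qquad W_{a,a^*}=\frac{I(A=a)}{P(A=a\mid X)}\,\frac{p(M\mid a^*,X)}{p(M\mid a,X)},\tag{3}$$
where $p(m\mid a,x)=P(M=m\mid A=a,X=x)$. Each compatible population therefore gives one value of the vector of effects.

### 2.3 Identification of the risk, the prevalence and the effects

Call block $j$ *active* if $z_j\mapsto R(z_j,z_{-j})$ is nonconstant for every $z_{-j}$ in a dense set. For finite blocks, this says that $Z_j$ affects the risk at every level of the other blocks. The size and direction of its effect may vary freely.

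**Theorem 1.** *Let A1 and A2 hold.*

*(i) If at least five blocks are active, then $\mathcal I(R)$ has at most two elements. If A3 also holds, at most two populations are compatible. If Assumption C holds as well, the prevalence and the four effects have at most two joint values.*

*(ii) If all blocks are finite and at least five have two or more levels, then $\mathcal I(R)=\{R\}$ for Lebesgue-almost every $R$.*

*(iii) The number five in (i) cannot be lowered. There is a risk function of four active binary blocks with $|\mathcal I(R)|\ge3$. There is a risk function of three active blocks for which $\mathcal I(R)$ contains a continuum.*

Part (i) applies even to five binary variables. It also applies when the exposure affects participation differently among cases and controls, so that the observed exposure odds ratio is biased by an arbitrary factor. The information comes from (2). An alternative must rescale both $R$ and $1-R$ by product functions while keeping their sum equal to one, and few product functions can do this.

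### 2.4 When is there a second candidate?

For the usual regression models, the identified set can be found exactly and three risk factors suffice. In the next theorem only the true risk follows the model. Its competitors remain unrestricted.

**Theorem 2.** *Let $R(z)=H\{\sum_j\eta_j(z_j)\}$, where the $\eta_j$ are continuous and at least three are nonconstant.*

*(i) If $H$ is the logistic distribution function, then $\mathcal I(R)=\{R,1-R\}$.*

*(ii) If $H(t)=e^t$ or $H(t)=1-e^{-t}$, then $\mathcal I(R)=\{R\}$.*

*(iii) Let $H$ be a strictly increasing, real-analytic distribution function on $\mathbb R$ with at least one tail that decays faster than every exponential. If the ranges of three of the $\eta_j$ contain nondegenerate intervals, then $\mathcal I(R)=\{R\}$.*

Part (iii) covers the probit and complementary log-log models. Part (i) can also be read as uniqueness of a rank-two tensor decomposition (Kruskal, 1977), and it shows that the bound of two in Theorem 1 is attained. Under A3 the two logistic candidates have prevalences $\pi$ and $1-\pi$. Knowing that fewer than half of the population have the outcome then identifies the whole population. An exposure-mediator interaction is accommodated by placing $A$ and $M$ in the same block.

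## 3 Estimation and Inference

### 3.1 Overview and conditions

We retain a three-stage structure. Stage 1 solves (1) approximately, Stage 2 removes the first-order bias of the resulting weights by calibration, and Stage 3 estimates the effects in the weighted sample.

Write $F\phi=\int\phi\,dF$, and let $\hat F_y$ be the empirical distribution of sample $y\in\{1,0,*\}$.

*Assumption B1 (sampling).* Each $\mathcal Z_j$ is finite or equal to $[0,1]$. The density of $P_Z$ with respect to the uniform distribution $\mu$ on $\mathcal Z$ is bounded away from zero and infinity. The three samples are independent random samples of sizes $n_y$, with total size $n$ and $n_y/n\to\lambda_y>0$.

Let $\|\cdot\|$ be the $L^2(\mu)$ norm, and let $\mathcal A\subset L^2(\mu)$ be the closed subspace of additive functions $\sum_j\phi_j(z_j)$. For a function $r$ and a pair $\gamma=(\gamma_1,\gamma_0)\in\mathcal A^2$, put
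$$T_r\gamma=r\gamma_1+(1-r)\gamma_0.$$

*Assumption B2 (smooth participation).* The triple $\xi=(\log\omega_1,\log\omega_0,\log\omega_*)$ lies in $\Theta$. For a known constant $C_0$, this is the set of triples of additive functions whose components are bounded by $C_0$ and, on interval blocks, have $C_0$-Lipschitz derivatives.

*Assumption B3 (choice of candidate).* A number $\bar\pi\in(\pi,1]$ is known such that every compatible population other than $P$ has prevalence greater than $\bar\pi$.

*Assumption B4 (local rank).* For every $j$ and $z_j$, the function $R(z_j,\cdot)$ is nonconstant, and $T_R$ is injective on $\mathcal A^2$.

Assumption B3 holds with $\bar\pi=1$ when $\mathcal I(R)=\{R\}$. In the logistic model of Theorem 2 it holds with $\bar\pi=1/2$ when $\pi<1/2$. Injectivity in B4 is the linearized form of uniqueness in (2). It fails for an exactly additive risk, since then $T_R(1-R,-R)=0$.

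**Proposition 2.** *Under B1, Assumption B4 holds for the risk functions in Theorem 2(i) and (ii).*

### 3.2 The three stages

**Stage 1 (minimum distance).** For a signed measure, let $\|\cdot\|_\square$ be the supremum of its absolute value over rectangles, that is, products of intervals and of subsets of the finite blocks. Let $\hat\xi$ minimize
$$\big\|e^{\xi_1'}\hat F_1+e^{\xi_0'}\hat F_0-e^{\xi_*'}\hat F_*\big\|_\square+\sum_j\big\|(e^{\xi_*'}\hat F_*)_j-P_j\big\|_\square\tag{4}$$
over $\xi'\in\Theta$, subject to $\hat F_1e^{\xi_1'}\le\bar\pi$.

Stage 2 needs a rough independent estimate $r$ of $R$. To obtain it, set aside $\lfloor\sqrt n\rfloor$ observations from each sample at the outset and apply Stage 1 to them separately. Form a grid from the levels of the finite blocks and $\lceil\log n\rceil$ equal pieces of each interval block. On each cell, let $r$ be the ratio of weighted case mass to weighted reference mass, truncated to $[0,1]$.

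**Stage 2 (calibration).** Let $K=\lceil n^{1/3}\rceil$. Let $\mathcal A_K\subset\mathcal A$ consist of the functions whose interval components are linear on each of $K$ equal subintervals, with jumps allowed. Set $\hat\omega_y=e^{\hat\xi_y}(1+\hat\delta_y)$, where $\hat\delta\in\mathcal A_K^3$ solves the square linear system
$$\begin{aligned}
\hat F_*(\hat\omega_*f)&=Pf&&(f\in\mathcal A_K),\\
\hat F_1(\hat\omega_1T_r\gamma)+\hat F_0(\hat\omega_0T_r\gamma)&=\hat F_*(\hat\omega_*T_r\gamma)&&(\gamma\in\mathcal A_K^2).
\end{aligned}\tag{5}$$
The values $Pf$ are known by A3. This step combines linear calibration (Deville and Särndal, 1992) with a growing set of instruments, in the spirit of Ai and Chen (2003).

**Stage 3 (effects).** Estimate the population mean of $g(Z,V,Y)$ by
$$\hat Pg=\hat F_1\{\hat\omega_1g(\cdot,1)\}+\hat F_0\{\hat\omega_0g(\cdot,0)\}.$$
In particular, $\hat\pi=\hat PY$. For the effects, let $\vartheta$ collect the four risks $\nu(a,a^*)$ and the coefficients of logistic models for $A$ given $X$ and for $M$ given $(A,X)$. Let $\psi_\vartheta$ stack the two logistic scores and the four functions $W_{a,a^*}\{Y-\nu(a,a^*)\}$. Then solve $\hat P\psi_\vartheta=0$.

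### 3.3 Asymptotic properties and variance estimation

For bounded $g$, let $f_g$ be its $L^2(P)$ projection onto $\mathcal A$. Let $h_g$ be the member of $T_R\mathcal A^2$ that satisfies
$$\mathrm E[\delta_Y(Z)\{g-h_g(Z)\}]=0\quad\text{for all }(\delta_1,\delta_0)\in\mathcal A^2.\tag{6}$$
Define the residuals $\zeta_y=g(\cdot,y)-h_g$ for $y=0,1$ and $\zeta_*=h_g-f_g$.

**Theorem 3.** *Let A1 to A3 and B1 to B4 hold. Then $h_g$ exists and is unique. With probability tending to one, (5) has a unique solution and the weights $\hat\omega_y$ are positive.*

*(i) For every bounded measurable $g$,*
$$\hat Pg-Pg=\sum_{y\in\{1,0,*\}}(\hat F_y-F_y)(\omega_y\zeta_y)+o_p(n^{-1/2}).\tag{7}$$
*Hence $\sqrt n(\hat Pg-Pg)\to N(0,\Sigma_g)$ in distribution, where $\Sigma_g=\sum_y\lambda_y^{-1}\mathrm{Var}_{F_y}(\omega_y\zeta_y)$. The same holds for vector-valued $g$. Sample variances of the weighted fitted residuals, defined in Section S3, estimate $\Sigma_g$ consistently.*

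*(ii) Suppose also that Assumption C holds, $X$ is bounded, and the two logistic models of Stage 3 are correct with nonsingular information matrices. Then Stage 3 has a consistent sequence of roots, and*
$$\sqrt n(\hat\vartheta-\vartheta)\to N(0,D^{-1}\Sigma_{\psi_\vartheta}D^{-\top}),\qquad D=P(\partial\psi_\vartheta/\partial\vartheta^\top).$$

Intervals for the log effects follow by the delta method. The theorem asks only for continuity of $R$ and for no smoothness of the joint covariate density, whatever the fixed number of blocks. This is possible because the functions that must be estimated accurately each have a single argument.

### 3.4 The cost of a rare outcome

**Proposition 3.** *Let A1 to A3 hold with $\sup R\le\varrho\le1/4$, and let $d\in\mathcal G$ satisfy $d\le2$. There is a population with risk $dR$ and the same $P_Z$, together with product-form participation, whose three independent random samples are within total variation distance $\varrho\sqrt{2n_0}$ of the original samples.*

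Take $d=2$, or take $d=2^A$ when the exposure belongs to $Z$. If $n_0\varrho^2\to0$, then no test can detect a doubling of the prevalence or of the exposure risk ratio given the other variables in $Z$. Additional cases or reference observations do not help.

## 4 Discussion

Representative samples are not necessary for learning absolute risks from a case-control study. Under product-form distortion, five active risk factors reduce an unknown function to at most two candidates, and known marginals extend this conclusion to the population. The two kinds of external information play different roles from those they play under representative sampling. The dependence structure of the reference identifies the risk, while the marginals specify the population over which it is averaged.

The product form is a substantive assumption. It excludes interactions between blocks in the log participation probability, and it requires the reference to share the between-block interactions of the source population. Merging blocks weakens both restrictions but leaves fewer risk factors for identification. By Proposition 3, the approach is suited to common outcomes or very large control series.

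Theorem 3 is pointwise in $P$ and makes no efficiency claim. Stage 1 is a nonconvex problem, and we have not studied its computation or its finite-sample behaviour. Inference near risks that violate B4, and the corresponding bound for outcomes with more than two categories, remain open.

## Supplementary Materials

### S1 Proofs for Section 2.1

**Proof of Lemma 1.** Let $P'$ be compatible. By A1 and A2 there are $c_1,c_0,c_*\in\mathcal G$ with
$$dP'(z,v,y)=c_y(z)\,dP(z,v,y),\qquad dP'_Z=c_*\,dP_Z.$$
Thus $V$ has the same conditional distribution under both populations. Moreover, $c_1R+c_0(1-R)=c_*$ almost everywhere, and hence everywhere by continuity and full support. The pair $d_y=c_y/c_*$ solves (2), and $R'=d_1R$.

Conversely, let $(d_1,d_0)$ solve (2). Then $dP'=d_y\,dP$ defines a population with risk $d_1R$ and $P'_Z=P_Z$. It generates the same samples with distortions $s_1/d_1$, $s_0/d_0$ and $s_*$.

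Finally, suppose a compatible $P'$ has the marginals $P_j$. Since $\log c_*$ is a sum of bounded functions of single blocks,
$$0=\int\log c_*\,d(P'_Z-P_Z)=\int(c_*-1)\log c_*\,dP_Z.$$
The integrand is positive unless $c_*=1$, so $P'_Z=P_Z$. ∎

**Proof of Proposition 1.** A strictly positive finite table can be raked to any strictly positive one-way probability marginals (Csiszár, 1975). Hence there are $w_1,w_0\in\mathcal G$ such that each $w_yF_y$ is a probability distribution with marginals $P_1,\dots,P_k$. Use these as the case and control distributions of a population with any prevalence $\pi'\in(0,1)$. It satisfies A3, and it satisfies A1 with $s_y=1/w_y$. ∎

### S2 Proofs of Theorems 1 and 2

At any point $z$, a solution of (2) satisfies
$$d_1=d_0=1\qquad\text{or}\qquad d_1\ne d_0\ \text{ and }\ R=\frac{1-d_0}{d_1-d_0}.\tag{8}$$
In particular, if a solution takes the same value at two points with different risks, that value is $(1,1)$.

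**Lemma S1.** *A nontrivial solution $(d_1,d_0)$ of (2) depends on every active block.*

*Proof.* The set $\{d_1\ne d_0\}$ is open and, by (8), nonempty. If the pair is free of $z_j$, this set has the form $\mathcal Z_j\times U$ with $U$ open and nonempty. By (8), $R(\cdot,z_{-j})$ is constant for all $z_{-j}\in U$, so block $j$ is not active. ∎

The next lemma is a special case of the splitting theorem of Lovitz and Petrov (2021). We include a short proof by a stabilizer argument of the kind used for coordinatewise products by Mirandola and Zémor (2015).

**Lemma S2.** *Let $g_1,\dots,g_N\in\mathcal G$ and $\sigma_i\in\{-1,1\}$. Suppose that $\sum_i\sigma_ig_i\equiv0$ and that no nonempty proper subsum vanishes identically. Then there is a set of at most $N-2$ blocks such that every ratio $g_i/g_l$ depends only on those blocks.*

*Proof.* Fix $z^\circ$ and write $g_i(z)=g_i(z^\circ)\prod_ju_{ij}(z_j)$ with $u_{ij}(z_j^\circ)=1$. Let $u_j(z_j)\in\mathbb R^N$ have entries $u_{ij}(z_j)$, and let $\circ$ denote the coordinatewise product. Put $U_0=\mathrm{span}\{\mathbf 1\}$ and
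$$U_j=\mathrm{span}\{u_1(z_1)\circ\dots\circ u_j(z_j):z\in\mathcal Z\}.$$
Because $u_j(z_j^\circ)=\mathbf 1$, these spaces increase with $j$. The nonzero vector $b=(\sigma_ig_i(z^\circ))_i$ is orthogonal to $U_k$, so $\dim U_k\le N-1$.

Suppose some ratio depends on block $j$. Then some vector $v=u_j(z_j)$ is not a multiple of $\mathbf 1$. We claim that $U_j\ne U_{j-1}$.

Otherwise $v\circ U_j=v\circ U_{j-1}\subset U_j$, and multiplying by the later factors gives $v\circ U_k\subset U_k$. The same inclusion then holds for every coordinatewise polynomial in $v$. By interpolation, one such polynomial is the indicator $\mathbf 1_I$ of a level set $I$ of $v$, which is nonempty and proper. Orthogonality of $b$ to $\mathbf 1_I\circ U_k$ gives $\sum_{i\in I}\sigma_ig_i\equiv0$, a contradiction.

Each block on which a ratio depends therefore raises the dimension. The dimension starts at $1$ and ends at most at $N-1$, so there are at most $N-2$ such blocks. ∎

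**Proof of Theorem 1(i).** Suppose that $c=(c_1,c_0)$ and $d=(d_1,d_0)$ are distinct nontrivial solutions of (2). At every $z$, both $c-(1,1)$ and $d-(1,1)$ are orthogonal to $(R,1-R)$. Hence $(c_1-1)(d_0-1)=(c_0-1)(d_1-1)$, that is,
$$c_1d_0+c_0+d_1=c_0d_1+c_1+d_0.\tag{9}$$
All six terms lie in $\mathcal G$, and the three on the left have the same product as the three on the right.

First, no left term is identically equal to a right term. The nine possible equalities would give the following relations.

| | $=c_0d_1$ | $=c_1$ | $=d_0$ |
|---|---|---|---|
| $c_1d_0$ | $c_1/d_1=c_0/d_0$ | $d_0=1$ | $c_1=1$ |
| $c_0$ | $d_1=1$ | $c_1=c_0$ | $c_0=d_0$ |
| $d_1$ | $c_0=1$ | $c_1=d_1$ | $d_1=d_0$ |

Each entry says that two of the solutions $(1,1)$, $c$ and $d$ share a component or are pointwise proportional. Since $0<R<1$, equation (2) then makes those two solutions equal.

Now move all terms of (9) to one side. By positivity, no subsum of one or five terms vanishes identically. By positivity and the table, no subsum of two or four terms does. Two cases remain.

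*No proper subsum vanishes.* By Lemma S2, all ratios of the six terms depend on a common set of at most four blocks.

*The terms split into two vanishing triples.* Each triple contains terms from both sides. We may label the left terms $g_1,g_2,g_3$ and the right terms $g_4,g_5,g_6$ so that the triples are $\{g_1,g_2,g_4\}$ and $\{g_3,g_5,g_6\}$. By Lemma S2, the ratios within each triple depend on at most one block. Since $g_1g_2g_3=g_4g_5g_6$,
$$\frac{g_3}{g_4}=\frac{g_1}{g_4}\,\frac{g_2}{g_4}\,\frac{g_3}{g_5}\,\frac{g_3}{g_6}.$$
All ratios of the six terms therefore depend on a common set of at most two blocks.

In both cases, the pair consisting of $c_1=(c_1d_0)/d_0$ and $c_0=(c_0d_1)/d_1$ depends on at most four blocks. This contradicts Lemma S1, so $|\mathcal I(R)|\le2$. The remaining statements follow from Lemma 1 and (3). ∎

**Proof of Theorem 1(ii).** Outside a null set, the values of $R$ are all distinct. Every block with two or more levels is then active. Let $d$ be a nontrivial solution.

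Suppose $d=(1,1)$ at two cells that differ only in block $j$. The $j$th factors of $d_1$ and $d_0$ then agree at those two levels. By the remark after (8), $d=(1,1)$ at those levels for every $z_{-j}$. Thus $d$ depends on no other block, contrary to Lemma S1.

It follows that $d\ne(1,1)$ on at least 16 cells of a fixed $2^5$ subtable. On this subtable $d$ has 12 free parameters, and by (8) the risks in those 16 cells are a smooth function of them. A smooth image of an open subset of $\mathbb R^{12}$ is null in $\mathbb R^{16}$. There are finitely many choices of the 16 cells, which proves the claim. ∎

**Proof of Theorem 1(iii).** *Three blocks.* Take $z_1\in[1,2]$, $z_2\in[3,4]$ and $z_3\in[5,6]$. For $t\ge0$, let
$$R_t=\frac{(z_2-z_1)(1+tz_3)}{(z_3-z_1)(1+tz_2)},\qquad\text{so that}\qquad 1-R_t=\frac{(z_3-z_2)(1+tz_1)}{(z_3-z_1)(1+tz_2)}.$$
The function $R_0$ is strictly monotone in each variable, and the $R_t$ are distinct members of $\mathcal I(R_0)$.

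*Four blocks.* Take $z_1,z_2\in\{0,1\}$ and $z_3,z_4\in\{-1,1\}$, and write $i=z_1+z_2$. Put
$$p_i=\tfrac{22}{45}\left(\tfrac34\right)^i,\qquad q_i=\tfrac{32}{55}\left(\tfrac98\right)^i,\qquad\kappa=\tfrac{1331}{1296}.$$
The values of $(p_i,q_i)$ are $(\frac{22}{45},\frac{32}{55})$, $(\frac{11}{30},\frac{36}{55})$ and $(\frac{11}{40},\frac{81}{110})$. Each satisfies $p_i<\frac12<q_i$ and $p_i(1-p_i)=\kappa q_i(1-q_i)$.

Choose $\alpha>2$ so close to $2$ that $\alpha^2p_i(1-p_i)<1$ for all $i$, and put $\beta=\alpha\sqrt\kappa$. Define $\rho,\tau>1$ by $\rho+\rho^{-1}=\alpha$ and $\tau+\tau^{-1}=\beta$. The product functions
$$c_1=\beta q_i\tau^{z_4},\quad c_0=\alpha p_i\rho^{z_3},\quad d_1=\alpha p_i\rho^{-z_3},\quad d_0=\beta q_i\tau^{-z_4}$$
satisfy
$$(c_0-1)(d_1-1)=1-\alpha^2p_i(1-p_i)=(c_1-1)(d_0-1)>0.\tag{10}$$
By (10), $c_0$ and $d_1$ lie on the same side of one, and so do $c_1$ and $d_0$. Since $\alpha p_i<\alpha/2<\rho$ and $\beta q_i>1$, we have $c_0,d_1<1<c_1,d_0$.

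Thus $R=(1-c_0)/(c_1-c_0)$ lies in $(0,1)$, and $c$ solves (2). By (10), so does $d$. The three risk functions $d_1R<R<c_1R$ are distinct.

It remains to check that the blocks are active. The odds of $R$ equal $(1-c_0)/(c_1-1)$, which is strictly monotone in $z_3$ and in $z_4$. Suppose $R$ had the same value at $i$ and $i+1$ for some $z_3,z_4$. Subtracting the two instances of (2), first for $c$ and then for $d$, would give
$$Rc_1/8=(1-R)c_0/4,\qquad Rd_1/4=(1-R)d_0/8.$$
Then $c_1d_0=4c_0d_1$, so $\sqrt\kappa=2p_i/q_i$ would be rational. This is impossible because $\kappa=11^3/6^4$. Blocks 1 and 2 are therefore active as well. ∎

**Proof of Theorem 2.** (i) The odds $\Omega=R/(1-R)$ belong to $\mathcal G$ and depend on at least three blocks. Equation (2) reads $d_1\Omega+d_0=\Omega+1$. By Lemma S2 with $N=4$, a proper subsum vanishes, so the terms are equal in pairs. Hence $(d_1,d_0)$ is $(1,1)$ or $(1/\Omega,\Omega)$. Both solve (2), and they give $R$ and $1-R$.

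(ii) If $R\in\mathcal G$, equation (2) reads $d_1R+d_0=d_0R+1$. The ratio $d_0R/d_0$ depends on at least three blocks, so the terms are again equal in pairs. As $d_0\ne d_0R$, we obtain $d_0=1$ and then $d_1=1$. The case $1-R\in\mathcal G$ is symmetric.

(iii) Let the three blocks be $1,2,3$, and let $d_y=\prod_jd_{yj}$ solve (2). Fix $j\le3$ and two values of $z_{-j}$ at which $\sum_{l\ne j}\eta_l$ takes distinct values $\sigma,\sigma'$. Equation (2) at these values is a linear system for $d_{1j}(z_j)$ and $d_{0j}(z_j)$, with coefficients analytic in $t_j=\eta_j(z_j)$.

The determinant of this system vanishes identically only if the ratio of the odds of $H(t+\sigma)$ to the odds of $H(t+\sigma')$ is constant in $t$. The light tail excludes this. Hence the range of $\eta_j$ contains an open interval $I_j$ on which both factors are analytic functions of $t_j$.

Fix the remaining blocks and regard (2) as an identity on $I_1\times I_2\times I_3$. Put $\tilde R=d_1R$, and let $v_j(t_j)$ be the derivative of $(\log d_{1j},\log d_{0j})$. Since $\partial R/\partial t_1=\partial R/\partial t_2$, subtracting the two corresponding derivatives of (2) gives
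$$(\tilde R,1-\tilde R)\cdot\{v_1(t_1)-v_2(t_2)\}=0.$$
If $v_1\ne v_2$ at some point, then near that point $\tilde R$ is free of $t_3$. Differentiating $\log\tilde R$ in $t_3$ shows that $H'/H$, evaluated at the index, depends on $t_3$ alone. Varying $t_1$ makes $H'/H$ constant on an interval and therefore on $\mathbb R$, which is impossible for a distribution function.

Thus $v_1(t_1)=v_2(t_2)$ throughout, and both equal a constant $(\alpha,\beta)$. For fixed $t_2,t_3$, equation (2), written in terms of the index $t$, becomes
$$b_1e^{\alpha t}H(t)+b_0e^{\beta t}\{1-H(t)\}=1$$
with constants $b_1,b_0>0$. This holds on an interval and hence on $\mathbb R$. Letting $t$ tend to the light tail shows that one of $b_1e^{\alpha t}$ and $b_0e^{\beta t}$ tends to one. That function is identically one, and then so is the other. Therefore $d=(1,1)$ on the box.

In particular, $d_{12}$ and $d_{02}$ are constant as $t_2$ ranges over $I_2$. Now let $z_1\in\mathcal Z_1$ be arbitrary, keeping $t_3\in I_3$ and the remaining blocks fixed. Varying $t_2$ in $I_2$ changes $R$ but not $d$, so $d=(1,1)$ by (8). Hence $d$ is free of the active block 1, and it is trivial by Lemma S1. ∎

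### S3 Proofs for Section 3

Every member of $\mathcal A$ is the orthogonal sum of a constant and centred components. Below, $c$ and $C$ denote positive constants that may change from line to line.

**Proof of Proposition 2.** The first condition in B4 holds because at least three factors are nonconstant. In each model, $T_R\gamma=0$ can be written as $G\phi=\phi'$, where $\phi,\phi'\in\mathcal A$ and $(\phi,\phi')$ is an invertible linear transform of $\gamma$. Here $G=\prod_jG_j$ is $R/(1-R)$, $R$ or $1-R$, and we may take $G_1,G_2,G_3$ to be nonconstant.

For $j\le3$, choose bounded $w_j(z_j)$ with $\int w_j\,d\mu=0$ and $\int w_jG_j\,d\mu=1$. Multiply the equation by $w_1w_2$ and integrate over $z_1,z_2$. The right side vanishes, and the left side is $\prod_{l\ge3}G_l$ times the sum of a constant and $\sum_{l\ge3}\phi_l$. Hence $\phi_l$ is constant for $l\ge3$. The pairs $(1,3)$ and $(2,3)$ then show that $\phi$ is constant. The same integral forces $\phi=0$, so $\phi'=0$. ∎

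**Lemma S3.** *Under B1 and B4 there are $c,\epsilon_0>0$ such that $P(T_R\gamma\,T_r\gamma)\ge c\|\gamma\|^2$ for all $\gamma\in\mathcal A^2$ whenever $\|r-R\|_\infty\le\epsilon_0$.*

*Proof.* By the density bounds and $\|T_r-T_R\|\le2\|r-R\|_\infty$, it suffices to show that $T_R$ is bounded below in $L^2(\mu)$. Suppose that $\|\gamma^n\|=1$ and $T_R\gamma^n\to0$. By injectivity, every weak limit point is zero. Hence the constant part of $\gamma^n$ tends to zero, and its centred $\mathbb R^2$-valued components $\gamma^n_{(j)}(z_j)$ tend weakly to zero.

Expand $\|T_R\gamma^n\|^2$ in these parts. Terms involving the constant vanish in the limit. A cross term between blocks $j\ne l$ is a bilinear form with a bounded kernel in $(z_j,z_l)$. The associated operator is compact, so this term also vanishes in the limit.

The $j$th diagonal term is the quadratic form with matrix $\mathrm E_\mu\{(R,1-R)^{\otimes2}\mid z_j\}$. This matrix is continuous in $z_j$ and has determinant $\mathrm{Var}_\mu(R\mid z_j)>0$. Its eigenvalues are therefore bounded below uniformly. Thus $\liminf\|T_R\gamma^n\|^2>0$, a contradiction. ∎

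**Lemma S4.** *Under the assumptions of Theorem 3, $\varepsilon=\hat\xi-\xi$ satisfies $\|\varepsilon\|_\infty=O_p(n^{-4/15})$. The pilot estimate satisfies $\|r-R\|_\infty=o_p(1)$.*

*Proof.* The set $\Theta$ is compact in the supremum norm, with entropy $O(1/\epsilon)$ at scale $\epsilon$. Rectangles form a VC class, and products of uniformly bounded Donsker classes are Donsker (van der Vaart and Wellner, 1996, Section 2.10). Hence (4) differs from its population version by $O_p(n^{-1/2})$ uniformly on $\Theta$, as does the left side of the constraint.

Since $\pi<\bar\pi$, the true $\xi$ is feasible with probability tending to one. The population criterion at $\hat\xi$ is therefore $O_p(n^{-1/2})$. Any feasible zero of the population criterion solves (1) and defines a compatible population with prevalence at most $\bar\pi$. By B3 it equals $\xi$. Compactness now gives $\|\varepsilon\|_\infty=o_p(1)$.

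For a function $\phi$ on $[0,1]$ with $\|\phi\|\le1$ and a $4C_0$-Lipschitz derivative, the Gagliardo–Nirenberg inequalities (Nirenberg, 1959) give
$$\|\phi'\|\le C\|\phi\|^{1/2},\qquad\|\phi\|_\infty\le C\|\phi\|^{4/5}.\tag{11}$$
Also $\phi(x)=\phi(0)+\int_0^1I(x>t)\phi'(t)\,dt$, and a function on a finite block is a finite combination of indicators. Consequently, if $\phi$ is additive with $\|\phi\|\le1$ and with interval components of this smoothness, then
$$|\Psi(r_0\phi)|\le C\|\Psi\|_\square\|\phi\|^{1/2}\tag{12}$$
for every signed measure $\Psi$ and every fixed step function $r_0$ on rectangles. The constant depends on $r_0$.

Apply the one-dimensional form of (12) to the marginal terms of the population criterion, using the components of $\varepsilon_*$ as test functions. Summing over blocks gives
$$c\|\varepsilon_*\|^2\le P\{(e^{\varepsilon_*}-1)\varepsilon_*\}\le O_p(n^{-1/2})\|\varepsilon_*\|^{1/2}.$$

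Next put $\gamma=(\varepsilon_1-\varepsilon_*,\varepsilon_0-\varepsilon_*)$. The signed measure in the first term of the population criterion has $P_Z$-density
$$e^{\varepsilon_*}\{R(e^{\gamma_1}-1)+(1-R)(e^{\gamma_0}-1)\}=T_R\gamma+O(\|\varepsilon\|_\infty|\gamma|).$$
Fix a step function $r_0$ within $\epsilon_0$ of $R$, and integrate $T_{r_0}\gamma$ against this measure. Lemma S3 and (12) give
$$\{c-o_p(1)\}\|\gamma\|^2\le O_p(n^{-1/2})\|\gamma\|^{1/2}.$$
Together these bounds give $\|\varepsilon\|=O_p(n^{-1/3})$. Applying (11) to each component gives the stated uniform rate.

On the pilot sample, the weighted cell masses therefore have errors that are uniformly bounded in probability by a negative power of $n$. Each cell has probability at least $c(\log n)^{-k}$, and $R$ is uniformly continuous. Hence $r\to R$ uniformly in probability. ∎

**Proof of Theorem 3.** We condition on the pilot sample, so that $r$ is fixed and independent of the remaining data.

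*Step 1: the population equations.* For a triple $\phi=(\phi_1,\phi_0,\phi_*)$, write
$$\Lambda\phi=\sum_yF_y(\omega_y\phi_y),\qquad\Lambda_n\phi=\sum_y\hat F_y(\omega_y\phi_y),\qquad\hat\Lambda\phi=\Lambda_n(e^\varepsilon\phi),$$
with products of triples taken componentwise. Identify $g$ with the triple $(g(\cdot,1),g(\cdot,0),0)$. For $u=(\gamma,f)\in\mathcal A^2\times\mathcal A$, define
$$L_ru=(T_r\gamma,\ T_r\gamma,\ f-T_r\gamma),\qquad Ju=(\gamma_1+f,\ \gamma_0+f,\ f).$$
Then $\Lambda g=Pg$ and $\Lambda L_ru=Pf$, so (5) is equivalent to
$$\hat\Lambda\{(1+\hat\delta)L_ru\}=\Lambda L_ru\qquad(u\in\mathcal A_K^3).\tag{13}$$
The map $J$ is a bijection of $\mathcal A^3$ and of $\mathcal A_K^3$, and both it and its inverse are bounded uniformly in $K$. By Lemma S3, for $r$ near $R$,
$$\Lambda(Ju\,L_ru)=P(T_R\gamma\,T_r\gamma)+Pf^2\ge c\|u\|^2.\tag{14}$$

By the Lax–Milgram theorem, there is a unique $u^\circ\in\mathcal A^3$ with $\Lambda\{\delta(g-L_Ru^\circ)\}=0$ for all $\delta\in\mathcal A^3$. Taking $\delta=J(\gamma,0)$ gives (6), and taking $\delta=J(0,f)$ gives the projection equations for $f_g$. Thus $h_g$ exists and is unique, and $\zeta=g-L_Ru^\circ$.

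Likewise there is a unique $u_K\in\mathcal A_K^3$ such that $\zeta_K=g-L_ru_K$ satisfies $\Lambda(\delta\zeta_K)=0$ for all $\delta\in\mathcal A_K^3$. Let $\Pi_K$ be the orthogonal projection onto $\mathcal A_K^3$. Applying (14) to $u_K-\Pi_Ku^\circ$ and using the two sets of equations gives
$$\|u_K-u^\circ\|\le C\{\|\Pi_Ku^\circ-u^\circ\|+\|r-R\|_\infty\}=o_p(1).$$
Hence $\Lambda(\zeta_K-\zeta)^2=o_p(1)$.

*Step 2: the sample equations.* Members of $\mathcal A_K^3$ satisfy $\|u\|_\infty\le C\sqrt K\|u\|$. An orthonormal basis $(b_i)$ of this space therefore has $\sum_i|b_i(z)|^2\le CK$ for all $z$. Also $|L_ru|\le C|u|$ pointwise. Expanding in this basis and summing the variances of the coefficients gives, uniformly over $\delta,u$ in the unit ball of $\mathcal A_K^3$,
$$\begin{aligned}
|(\Lambda_n-\Lambda)L_ru|+|(\Lambda_n-\Lambda)(\delta\zeta_K)|&=O_p(\sqrt{K/n}),\\
|(\Lambda_n-\Lambda)(\delta L_ru)|&=O_p(K/\sqrt n).
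\end{aligned}\tag{15}$$
The calculation for the second line also shows that, in each sample, the empirical second moments on this unit ball are uniformly $O_p(1)$. By Markov's inequality, $\Lambda_n\zeta_K^2=O_p(1)$. By the Cauchy–Schwarz inequality and Lemma S4, replacing $\Lambda_n$ with $\hat\Lambda$ in (15) therefore adds $O_p(n^{-4/15})$.

Since $K/\sqrt n\to0$, inequality (14) holds on $\mathcal A_K^3$ with $\hat\Lambda$ in place of $\Lambda$ and a smaller constant, with probability tending to one. Thus (13) has a unique solution, and the first line of (15) gives $\|\hat\delta\|=O_p(n^{-4/15})$. It follows that $\|\hat\delta\|_\infty=O_p(n^{-1/10})$. Hence $\hat\omega_y/\omega_y\to1$ uniformly in probability, which proves positivity.

For the same reason, there is a unique $\hat u\in\mathcal A_K^3$ for which the *fitted residual* $\hat\zeta=g-L_r\hat u$ satisfies
$$\hat\Lambda(\delta\hat\zeta)=0\qquad(\delta\in\mathcal A_K^3).\tag{16}$$
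Because $\hat\Lambda\{\delta L_r(\hat u-u_K)\}=(\hat\Lambda-\Lambda)(\delta\zeta_K)$, we have $\|\hat u-u_K\|=O_p(n^{-4/15})$. Consequently $\Lambda_n(\hat\zeta-\zeta)^2=o_p(1)$ and $\hat\Lambda|\hat\zeta|=O_p(1)$.

*Step 3: the expansion.* Using first (16) and then (13),
$$\hat Pg=\hat\Lambda g+\hat\Lambda(\hat\delta L_r\hat u)=\hat\Lambda\hat\zeta+\Lambda L_r\hat u.$$
Also $Pg=\Lambda\hat\zeta+\Lambda L_r\hat u$. Subtracting gives
$$\hat Pg-Pg=(\Lambda_n-\Lambda)\zeta+(\Lambda_n-\Lambda)(\zeta_K-\zeta)+(\Lambda_n-\Lambda)L_r(u_K-\hat u)+\hat\Lambda\{(1-e^{-\varepsilon})\hat\zeta\}.$$

The second term is $o_p(n^{-1/2})$ by Chebyshev's inequality and Step 1. The third is $O_p(n^{-1/3}n^{-4/15})=O_p(n^{-3/5})$ by (15).

For the fourth, the piecewise linear interpolant $\varepsilon_K\in\mathcal A_K^3$ of $\varepsilon$ has uniform error $O(K^{-2})$ by B2. By (16), we may subtract $\varepsilon_K$ from $1-e^{-\varepsilon}$ without changing the term. Its absolute value is therefore at most
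$$C(K^{-2}+\|\varepsilon\|_\infty^2)\,\hat\Lambda|\hat\zeta|=O_p(n^{-8/15}).$$

This proves (7), and the central limit theorem for three independent samples gives normality. Since $\Lambda_n(\hat\zeta-\zeta)^2=o_p(1)$ and $\|\varepsilon\|_\infty=o_p(1)$, the variance of $e^{\hat\xi_y}\hat\zeta_y$ in sample $y$ is consistent for $\mathrm{Var}_{F_y}(\omega_y\zeta_y)$. Vector-valued $g$ is treated componentwise.

*Step 4: the effects.* By (3) and correctness of the two models, $P\psi_\vartheta=0$. On a compact neighbourhood of $\vartheta$, the function $\psi$ and its first two derivatives are bounded. The matrix $D$ is block triangular. Its diagonal blocks are the negative information matrices and the entries $-PW_{a,a^*}=-1$, so it is invertible.

Uniform consistency of the weights and the uniform law of large numbers show that $\hat P\psi$ and its derivative converge uniformly on this neighbourhood. The inverse function theorem then gives a consistent root. A Taylor expansion gives $\hat\vartheta-\vartheta=-D^{-1}\hat P\psi_\vartheta+o_p(n^{-1/2})$, and part (i) completes the proof. ∎

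**Proof of Proposition 3.** Replace $R$ by $dR$, keeping $P_Z$ and the distribution of $V$ given $(Z,Y)$. Use the distortions $s_1/d$, $s_0$ and $s_*$. Then $F_1$ and $F_*$ are unchanged. The new control distribution has $F_0$-density proportional to $w=(1-dR)/(1-R)$, where $|w-1|\le4\varrho/3\le1/3$.

Its chi-squared divergence from $F_0$ is $\mathrm{Var}_{F_0}(w)/(F_0w)^2\le4\varrho^2$. The Kullback–Leibler divergence between the full samples is thus at most $4n_0\varrho^2$, and Pinsker's inequality gives the bound. ∎
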